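# Online Age-of-Information Optimization with a Guaranteed Harvest: Asymptotically Tight Bounds Below ln θ + 1

Claude

*Autonomous unpublished manuscript*

***Abstract*—An energy harvesting source divides its energy among epochs to maximize a sum of time-varying concave values of fresh information. Lin, Su, and Chen proved that the optimal competitive ratio is $\ln\theta+1$, where $\theta$ is the ratio of the largest to the smallest marginal value. The lower bound uses inputs on which nothing is harvested. We determine how far the ratio falls when every epoch brings at least a fraction $\rho$ of the per-epoch spending limit $\beta$. For every initial charge we achieve an explicit ratio $\Gamma(\theta)<\min\{\ln\theta+1,1/\rho\}$. It is exactly optimal for an unbounded battery, and optimal up to an additive $(\beta/C)\ln\theta$ for an initially empty battery of capacity $C$. For an initially full battery, the optimal ratio is $(1+o(1))e^{-\xi}\ln\theta$ as $\theta\to\infty$ and $\beta/C\to0$, where $e^\xi-1-\xi=\rho\ln\theta$. One algorithm attains this for all $\rho$ without knowing $\rho$. The optimal ratios for an empty and a full battery can differ by a factor above $4/3$. All lower bounds hold for randomized algorithms and a constant harvest known in advance.**

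## I. Introduction

A sensor that lives on harvested energy must decide when a low age of information (AoI) is worth its energy cost. Lin, Su, and Chen [1] model this as an online allocation problem. Each epoch reveals an energy arrival and a concave function that gives the value of the freshness bought with each amount of energy. Marginal values vary by a factor of at most $\theta$. Their algorithms CR-Pursuit and CR-Reserve are $(\ln\theta+1)$-competitive, and no online algorithm does better.

This lower bound is inherited from the problem without harvesting. The adversary raises the value slowly while the source drains a battery that is never recharged. A working harvester makes this attack costly. The source can spend only $\beta$ per epoch, so each value must be offered for some time, and energy arrives meanwhile.

Suppose that every epoch brings at least $\rho\beta$ units of energy. Two guarantees are immediate: $\ln\theta+1$ from [1], and $1/\rho$ from spending $\rho\beta$ in every epoch. We ask how far below both an online algorithm can go, and make the following contributions.

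▷ In Sec. IV-B, we give a ratio $\Gamma(\theta)$, in closed form, that is achievable for every capacity and initial charge. We prove a matching lower bound for an unbounded battery. For an initially empty battery of capacity $C$, the bounds differ by at most $(\beta/C)\ln\theta$.

▷ In Sec. IV-C, we treat the initially full battery of [1]. The optimal ratio lies between
$$\frac{e^{-\xi}(\ln\theta+1)}{1+\beta/C}\quad\text{and}\quad e^{-\xi}\big(\ln\theta+\ln\ln\theta+O(1)\big)$$
as $\theta\to\infty$, where $e^\xi-1-\xi=\rho\ln\theta$. For small $\rho\ln\theta$ we have $\xi\approx\sqrt{2\rho\ln\theta}$, so even a weak guarantee helps noticeably. The algorithm does not need to know $\rho$.

▷ In Sec. IV-D, we show that two features of the unrestricted problem disappear. The initial charge can change the optimal ratio by a factor above $4/3$, and CR-Pursuit can be suboptimal by such a factor however it is tuned. We also extend the full-battery result to harvests that are guaranteed only over long windows.

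## II. Related Work

**TABLE I: Guarantees when each epoch brings at least $\rho\beta$ energy.**

| | Initial charge | Upper bound | Lower bound |
|---|---|---|---|
| [1] | Full | $\ln\theta+1$ | Matching for $\rho=0$ |
| Constant spending | Any | $1/\rho$ | |
| Theorem 1, $C=\infty$ | Any | $\Gamma(\theta)$ | $\Gamma(\theta)$ |
| Theorem 1 | Empty | $\Gamma(\theta)$ | $\Gamma(\theta)-(\beta/C)\ln\theta$ |
| Theorem 2 | Full | $e^{-\xi}(\ln\theta+\ln\ln\theta+O(1))$ | $e^{-\xi}(\ln\theta+1)/(1+\beta/C)$ |

The closest work is [1], whose model we use. It builds on results for a fixed inventory [2], [3], which extend one-way trading [4]. Ratios of at least $\ln\theta+1$ also appear in other problems with replenishment, including buffer management [5] and the sale of stored renewable energy [6]. Kang, Liu, and Udwani [7] extend fixed-inventory algorithms to exogenous replenishment, with the aim of preserving their guarantees.

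Yang, Li, Islam, and Ren [8] showed that a minimum replenishment can improve an adversarial guarantee. In their model the horizon is known and the initial budget is proportional to it. Their ratio is asymptotic in the horizon and does not use a bound on the spread of values. Other work on energy harvesting assumes stochastic arrivals and studies average AoI [9] or regret [10]. We know of no earlier tight bounds that use both the value range and a harvest guarantee.

Several of our tools are established. Random reservation prices, their derandomization by averaging, and lower bounds from prefixes of a rising price sequence come from El-Yaniv, Fiat, Karp, and Turpin [4]. Keeping one virtual battery per value level is close to the virtual queues of [5]. CR-Reserve [1] also spends surplus energy greedily. The new parts are the hard inputs, the threshold distributions, and the inequalities that charge the algorithm's losses to the guaranteed harvest.

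## III. System Model and Problem Formulation

### A. System Model

The battery has capacity $C\in(0,\infty]$ and finite initial charge $b_0=B\in[0,C]$. In epoch $t$, the source observes an arrival $\hat h_t$ and a value function $g_t$ on $[0,\beta]$. It spends an amount $0\le v_t\le\min\{\beta,b_{t-1}+\hat h_t\}$ on updates and earns $g_t(v_t)$. The stored energy becomes
$$b_t=\min\{C,\ b_{t-1}+\hat h_t-v_t\}.\tag{1}$$

As in [1], $g_t(v)$ is the value of the AoI reduction that energy $v$ buys in epoch $t$. It is concave with $g_t(0)=0$. After scaling, its slopes lie in $[1,\theta]$, where $\theta>1$.

We add the *harvest guarantee* $\hat h_t\ge h$ for all $t$, where $0<h<\beta$, and write
$$\rho=h/\beta,\qquad \gamma=1-\rho.$$
If $h\ge\beta$, always spending $\beta$ is optimal.

### B. Problem Formulation

For an interval $I$ of epochs, let $v(I)$ and $\hat h(I)$ denote the sums over $I$. Unrolling (1) gives the offline problem
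$$\begin{aligned}\max\quad&\sum_{t=1}^T g_t(v_t)\\ \text{s.t.}\quad&v([1,t])\le B+\hat h([1,t]),\quad 0\le v_t\le\beta\quad\text{for all }t,\\&v(I)\le C+\hat h(I)\quad\text{for all intervals }I.\end{aligned}\tag{2}$$
We denote its value by $OPT$. For $B=C$ this is the problem GAoI of [1].

### C. Online Scenario and Challenges

An online algorithm may know $B,C,\beta,h,\theta$, but not $T$ or future inputs. It is $\alpha$-competitive if $OPT\le\alpha\,\mathbb E[ALG]$ on every fixed input that satisfies the guarantee. Let $\mathcal{CR}^*(B)$ be the infimum of such $\alpha$ over all deterministic and randomized algorithms.

The difficulty is that a rising sequence of values no longer describes everything the adversary can do. It may lower the value, let the battery partly recover, and rise again. An upper bound must extract a benefit from the harvest on all such inputs.

## IV. Online Algorithm and Performance Analysis

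### A. Overview of the Algorithm Design

Let $p_t(s)$ be the right derivative of $g_t$ at $s\in[0,\beta)$. For a threshold $q\in(0,\theta]$, define the demand
$$D_t(q)=\big|\{s\in[0,\beta):p_t(s)\ge q\}\big|,$$
where $|\cdot|$ denotes length. *Policy $q$* serves as much of this demand as it can, and also spends energy that would otherwise overflow. Starting from $b_0(q)=B$, it computes
$$\begin{aligned}a_t(q)&=b_{t-1}(q)+\hat h_t,\\ x_t(q)&=\min\{D_t(q),a_t(q)\},\\ u_t(q)&=\max\big\{x_t(q),\ \min\{\beta,a_t(q)-C\}\big\},\\ b_t(q)&=\min\{C,\ a_t(q)-x_t(q)\},\end{aligned}\tag{3}$$
and spends $u_t(q)$. The last line agrees with (1), because the battery ends full whenever $u_t(q)>x_t(q)$.

**Algorithm 1: Threshold-Spill($F$)**

1. Let $Q$ be a random threshold in $[1,\theta]$ with distribution function $F$.
2. In epoch $t$, update the policies by (3).
3. Spend $v_t=\mathbb E[u_t(Q)]$.

The algorithm is deterministic. It is feasible because the constraints in (2) are linear, and by concavity it earns at least $\mathbb E[g_t(u_t(Q))]$ in epoch $t$. Our proofs bound this expectation. They therefore also cover the randomized version that samples $Q$ once and runs a single policy.

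### B. The Optimal Ratio for an Arbitrary Initial Charge

For $p\ge1$, define
$$\Gamma(p)=\sup\Big\{1+\sum_{j=1}^m\gamma^j(1-r_j)\ :\ m\ge0,\ r_j\in(0,1],\ \prod_{j=1}^m r_j\ge\frac1p\Big\}.\tag{4}$$
For $\gamma=1$ this would equal $\ln p+1$. For $\gamma<1$, Lemma 6 gives
$$\Gamma(p)=\frac{1-\gamma^{m+1}}{\rho}-m\,\gamma^{(m+1)/2}\,p^{-1/m},\tag{5}$$
where $m\ge1$ is an integer with $\frac{m(m-1)}2\le\frac{\ln p}{\ln(1/\gamma)}\le\frac{m(m+1)}2$.

**Theorem 1.** *For all $B$ and $C$, Threshold-Spill with $F(q)=\Gamma(q)/\Gamma(\theta)$ is $\Gamma(\theta)$-competitive. If $C=\infty$, then $\mathcal{CR}^*(B)=\Gamma(\theta)$ for every $B$. If $C<\infty$, then*
$$\mathcal{CR}^*(0)\ge\Gamma(\theta)-\frac\beta C\ln\theta.$$
*The lower bounds hold even if the algorithm knows that $\hat h_t=h$ for all $t$.*

The proofs are in the Appendix. For the lower bound, the adversary holds each value just long enough for the offline solution to spend everything harvested so far. This takes a fraction $\rho$ of the elapsed time, which produces the weights $\gamma^j$ in (4).

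For the upper bound, every policy can afford the first $h$ units of an epoch. The surplus earned on these units pays for the loss on the other $\beta-h$ units.

### C. The Optimal Ratio for a Full Battery

A full battery cannot accumulate more energy, so the adversary above loses part of its power. Let $\xi>0$ and $P_0>1$ be the unique solutions of
$$e^\xi-1-\xi=\rho\ln\theta,\qquad P_0-1-\ln P_0=\ln\theta.\tag{6}$$
Then $P_0=\ln\theta+\ln\ln\theta+1+o(1)$ as $\theta\to\infty$.

**Theorem 2.** *Let $B=C<\infty$.*

*(a) Even if the algorithm knows that $\hat h_t=h$ for all $t$,*
$$\mathcal{CR}^*(C)\ge\frac{e^{-\xi}(\ln\theta+1)}{1+\beta/C}.$$

*(b) For every $P\ge1+\xi+\ln\theta$, Threshold-Spill with $F(q)=1-\ln(\theta/q)/P$ has competitive ratio at most*
$$\frac{e^{-\xi}P}{1-\theta e^{-P}}.$$

*(c) The choice $P=P_0$ does not depend on $\rho$, and gives ratio at most $e^{-\xi}(P_0+1)$ for all $\rho\in(0,1)$. Hence $\mathcal{CR}^*(C)=(1+o(1))e^{-\xi}\ln\theta$ as $\theta\to\infty$ and $\beta/C\to0$, uniformly in $\rho$.*

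Here the overflow rule matters. A policy with a high threshold and a full battery still earns the current value on the arriving energy. It loses this income only while recharging, and it recharges only after it has spent at a high value. The proof sets aside a small part of that earlier revenue to cover the recharging period.

### D. Consequences and an Extension

**Corollary 3.** *Fix $\tau>0$ and put $\omega=\sqrt{2\tau}$. Let $\theta\to\infty$ with $\rho=\tau/\ln\theta$, with $C$ finite and $\beta/C\to0$. Then*
$$\frac{\mathcal{CR}^*(0)}{\ln\theta}\to\frac{1-(1+\omega)e^{-\omega}}{\tau},\qquad \frac{\mathcal{CR}^*(C)}{\ln\theta}\to e^{-\xi},$$
*where $e^\xi-1-\xi=\tau$. For $\tau=2$, the first limit exceeds $4/3$ times the second.*

CR-Pursuit($\pi$) [1], [2] chooses $v_t$ so that $g_t(v_t)=(OPT_t-OPT_{t-1})/\pi$, where $OPT_t$ is the optimum of the first $t$ epochs. When it is feasible, its ratio is exactly $\pi$. It cannot exploit a full battery.

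**Proposition 4.** *Let $B=C<\infty$. If CR-Pursuit($\pi$) is feasible on all inputs with $\hat h_t\equiv h$, then $\pi\ge\Gamma(\theta)-(\beta/C)\ln\theta$.*

In the regime of Corollary 3 with $\tau=2$, every feasible tuning of CR-Pursuit is therefore eventually worse than optimal by a factor above $4/3$.

A solar panel harvests nothing at night. The next result allows such gaps.

**Corollary 5.** *Let $B=C<\infty$. Replace the per-epoch guarantee by the condition that any $n$ consecutive epochs bring at least $hn-\Delta$ energy, for all $n$, where $h$ and $0\le\Delta<C$ are known. Then Theorem 2(a) still holds. The upper bounds of Theorems 1 and 2 are achievable up to a factor $(C+\Delta)/(C-\Delta)$.*

For example, a harvest of at least $hW$ in every window of $W$ epochs satisfies the condition with $\Delta=hW$.

## V. Performance Evaluation

We evaluate the bounds at $\ln\theta+1=8.45$, the value in the mobility tracking study of [1]. The entries of Table II are worst-case bounds computed from our formulas. We ran no simulations.

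**TABLE II: Bounds for $\ln\theta=7.45$.**

| $\rho$ | $\min\{\ln\theta+1,1/\rho\}$ | $\Gamma(\theta)$ | Range of $\mathcal{CR}^*(C)$ |
|---|---|---|---|
| 0.01 | 8.45 | 6.75 | [6.13, 6.76] |
| 0.10 | 8.45 | 4.21 | [3.42, 3.93] |
| 0.25 | 4 | 2.84 | [2.29, 2.51] |
| 0.50 | 2 | 1.83 | [1.56, 1.66] |

The lower ends use (11) with $m=21,7,5,4$, and assume that $C$ is a multiple of $\beta-h$. The upper ends hold for every $C$. They use Theorem 1 in the first row, and Theorem 2(b) with $P=9.83,\ 9.92,\ 10.34$ in the others.

The default experiment of [1] has $\beta=10$ and an average harvest of one unit per epoch. If that unit were guaranteed, the achievable ratio would fall from 8.45 to at most 3.93.

## VI. Conclusion

A guaranteed harvest lowers the optimal ratio below $\ln\theta+1$, by an amount that depends on the initial charge. In the large-battery limit, we have determined the ratio exactly for an empty start, and to first order in $\ln\theta$ for a full start. The lower-order term for a full start remains open, as does the exact ratio when $C$ is comparable to $\beta$.

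## Appendix

### A. Preliminary Lemmas

**Lemma 6.** *Formula (5) holds. The function $\Gamma$ is continuous and nondecreasing, with $\Gamma(1)=1$ and $\Gamma(\theta)<\min\{\ln\theta+1,1/\rho\}$. For $1\le\lambda\le p$,*
$$\Gamma(p)\ge1+\gamma\big(\Gamma(\lambda)-\lambda/p\big).\tag{7}$$

*Proof.* Take $m$ as in (5) and let $\mu=\gamma^{(m+1)/2}p^{-1/m}$. The choice of $m$ gives $\gamma^{m+1}\le\mu\le\gamma^m$. The function $\gamma^j(1-r)+\mu\ln r$ is maximized on $(0,1]$ at $r_j^*=\min\{1,\mu\gamma^{-j}\}$. We have $r_j^*=1$ for $j>m$, and $\prod_j r_j^*=1/p$.

For any admissible sequence in (4), padded with ones,
$$\sum_j\gamma^j(1-r_j)\le\mu\ln p+\sum_j\big[\gamma^j(1-r_j)+\mu\ln r_j\big]\le\sum_j\gamma^j(1-r_j^*).$$
So $r^*$ is optimal, and substituting it gives (5).

Formula (5) shows continuity, $\Gamma(1)=1$, and $\Gamma<1/\rho$. Monotonicity follows from (4). Since $1-r\le\ln(1/r)$, we also have $\Gamma(\theta)\le1+\gamma\ln\theta$.

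Finally, prepending $\lambda/p$ to an optimal sequence for $\lambda$ gives an admissible sequence for $p$. Its value is the right side of (7). □

**Lemma 7.** *Let $X_t=\int_0^\theta x_t(q)\,dq$. Then $OPT\le\sum_tX_t$.*

*Proof.* We have $g_t(v)=\int_0^\theta\min\{v,D_t(q)\}\,dq$. Fix a feasible schedule $v$ and a threshold $q$, and put $w_t=\min\{v_t,D_t(q)\}$. It suffices to show that $\sum_t w_t\le\sum_t x_t(q)$.

The schedule $w$ is feasible. Let $b_t'$ be its stored energy and let $Z_t=\sum_{i\le t}(x_i(q)-w_i)$. We prove by induction that
$$Z_t\ge0\quad\text{and}\quad Z_t+b_t(q)\ge b_t'.$$
Both hold at $t=0$. If $x_t(q)=D_t(q)$, then $Z_t\ge Z_{t-1}\ge0$. Otherwise $x_t(q)=a_t(q)$, and $Z_t\ge b_{t-1}'+\hat h_t-w_t\ge0$. In both cases,
$$Z_t+b_t(q)=\min\{Z_t+C,\ Z_{t-1}+b_{t-1}(q)+\hat h_t-w_t\}\ge b_t'.\qquad\square$$

In arguments about one epoch, we drop the index $t$. For $s\in[0,\beta)$, let
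$$J(s)=\{q\in(0,p(s)]:a(q)>s\}.$$
These are the thresholds that want the unit of energy at position $s$ and can afford it.

**Lemma 8.** *We have*
$$X=\int_0^\beta|J(s)|\,ds,\qquad \mathbb E[g(x(Q))]=\int_0^\beta p(s)\Pr[Q\in J(s)]\,ds.$$
*Each $J(s)$ has one of three forms:*

1. *the interval $(0,p(s)]$, which is always the case when $s<\hat h$;*
2. *the empty set;*
3. *an interval that does not contain $1$, with endpoints $\lambda$ and $p(s)$, where $1\le\lambda\le p(s)$.*

*Proof.* For each $q$, the set $\{s:q\in J(s)\}$ equals $[0,x(q))$ up to one point. Exchanging the order of integration gives both identities.

The demand $D_t(q)$ is nonincreasing in $q$ and constant on $(0,1]$. By (3), $b_t(q)=\min\{C,(a_t(q)-D_t(q))^+\}$. By induction on $t$, both $a_t$ and $b_t$ are nondecreasing in $q$ and constant on $(0,1]$. Together with $a(q)\ge\hat h$, this gives the three forms. □

Both of our threshold distributions have their only atom at $1$. In form 3 we therefore have $\Pr[Q\in J(s)]=F(p(s))-F(\lambda)$.

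**Lemma 9.** *Consider an input made of blocks $m,m-1,\dots,0$, in this order, some possibly empty. In block $j$ let $g_t(v)=p_jv$, where $p_m\le\dots\le p_0$. Let $E$ be the initial charge plus all arrivals. Let $W_j$ be at most the optimum of the prefix ending with block $j$, and put $W_{m+1}=0$. Then every $\alpha$-competitive algorithm satisfies*
$$\alpha E\ge\sum_{j=0}^m\frac{W_j-W_{j+1}}{p_j}.$$

*Proof.* Let $R_j$ be the algorithm's expected value at the end of block $j$, with $R_{m+1}=0$. The input may stop there, so $\alpha R_j\ge W_j$. The expected energy spent is at most $E$, so
$$E\ge\sum_{j=0}^m\frac{R_j-R_{j+1}}{p_j}=\frac{R_0}{p_0}+\sum_{j=1}^mR_j\Big(\frac1{p_j}-\frac1{p_{j-1}}\Big).$$
All coefficients on the right are nonnegative. Substituting $R_j\ge W_j/\alpha$ proves the claim. □

### B. Proof of Theorem 1

*Upper bound.* Fix an epoch and define
$$\sigma(s)=\Gamma(\theta)\,p(s)\Pr[Q\in J(s)]-|J(s)|.$$
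Since $u\ge x$, Lemmas 7 and 8 show that it suffices to prove $\int_0^\beta\sigma(s)\,ds\ge0$.

Let $G(p)=p(\Gamma(p)-1)$, which is nonnegative and nondecreasing, and write $p=p(s)$. In form 1, $\sigma(s)=G(p)$. In form 2, $\sigma(s)=0$. In form 3, inequality (7) gives
$$\sigma(s)=p\Big[\Gamma(p)-1-\Big(\Gamma(\lambda)-\frac\lambda p\Big)\Big]\ge G(p)\Big(1-\frac1\gamma\Big)=-\frac\rho\gamma G(p).$$

Every $s<h$ has form 1, and $p(s)$ is nonincreasing. Hence
$$\int_0^\beta\sigma(s)\,ds\ge G(p(h))\Big[h-(\beta-h)\frac\rho\gamma\Big]=0.$$

*Lower bound.* First let $C<\infty$ and $B=0$. Set $\hat h_t\equiv h$ and $N=\lceil C/h\rceil$. Take an optimal sequence $r_1,\dots,r_m$ for $\Gamma(\theta)$, and define
$$p_j=\theta r_1\cdots r_j,\qquad t_0=N,\qquad t_{j+1}=\lfloor\gamma t_j\rfloor\ \ (j<m),\qquad t_{m+1}=0.$$
Block $j$ consists of the epochs in $(t_{j+1},t_j]$ and has slope $p_j\in[1,\theta]$.

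The optimum of the first $t_j$ epochs is $W_j=p_jht_j$. It cannot be larger, since $ht_j$ is all the energy and $p_j$ is the largest slope so far. To attain it when $t_j>0$, store everything until block $j$. This fits because $ht_{j+1}\le h(N-1)<C$. Then spend $ht_j$ evenly over the block. The block has at least $\rho t_j$ epochs, so the rate lies in $[h,\beta]$, and the stored energy decreases linearly to zero.

By induction, $t_j\ge\gamma^jN-1/\rho$. Also $\sum_j(1-r_j)\le\ln\theta$ and $\rho N\ge C/\beta$. Therefore
$$\begin{aligned}\sum_{j=0}^m\frac{W_j-W_{j+1}}{p_j}&=h\Big[N+\sum_{j=1}^mt_j(1-r_j)\Big]\\&\ge hN\Big[\Gamma(\theta)-\frac{\ln\theta}{\rho N}\Big]\ge hN\Big[\Gamma(\theta)-\frac\beta C\ln\theta\Big].\end{aligned}\tag{8}$$
Lemma 9 with $E=hN$ gives the claim.

If $C=\infty$, the same offline schedules are feasible for every $N$ and $B$. Apply Lemma 9 with $E=B+hN$ and the first inequality of (8), and let $N\to\infty$. □

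### C. Proof of Theorem 2

Put $z=e^{-\xi}$. By (6),
$$\kappa:=1-z(1+\xi)=z\rho\ln\theta>0.\tag{9}$$

*Part (b).* Let $\varepsilon=\theta e^{-P}\in(0,1)$. We show that in every epoch
$$zP\,\mathbb E[g_t(u_t(Q))]\ge(1-\varepsilon)X_t+\varepsilon\int_0^\theta\big(b_{t-1}(q)-b_t(q)\big)\,dq.\tag{10}$$
Summed over $t$, the last term becomes $\varepsilon\int_0^\theta(C-b_T(q))\,dq\ge0$, because the battery starts full. Lemma 7 then gives $zP\cdot ALG\ge(1-\varepsilon)OPT$, as required.

To prove (10), fix the epoch and let
$$H=\min\{\hat h,\beta\}\ge h,\qquad y(q)=C-b_{t-1}(q),\qquad \bar u(q)=\max\{x(q),H-y(q)\}.$$
The function $y$ is nonnegative and nonincreasing. By (3), we have $u\ge\bar u$ and
$$b_{t-1}(q)-b_t(q)=\max\{x(q)-\hat h,\,-y(q)\}\le\bar u(q)-H.$$

Let $\bar J(s)=J(s)\cup\{q\in(0,\theta]:y(q)<H-s\}$. For each $q$, the set $\{s:q\in\bar J(s)\}$ equals $[0,\bar u(q))$ up to one point. Exchanging integrals as in Lemma 8, it suffices to prove $\int_0^\beta\sigma(s)\,ds\ge0$, where now
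$$\sigma(s)=zP\,p(s)\Pr[Q\in\bar J(s)]-(1-\varepsilon)|J(s)|-\varepsilon\big(|\bar J(s)|-\theta\,\mathbf 1_{\{s<H\}}\big).$$
Write $p=p(s)$.

*Case $s<H$.* Here $J(s)=(0,p]$. Since $y$ is nonincreasing, the complement of $\bar J(s)$ in $(0,\theta]$ is a possibly empty interval with endpoints $p$ and $rp$, for some $r\ge1$. It does not contain $1$, so its probability is $(\ln r)/P$. Thus
$$\sigma(s)=p\,[\,zP-1+\varepsilon r-z\ln r\,].$$
The minimum of $\varepsilon r-z\ln r$ over $r>0$ is attained at $r=z/\varepsilon$, and equals $z(1+\xi+\ln\theta-P)$. By (9),
$$\sigma(s)\ge p\,[\,z\ln\theta-\kappa\,]=\frac\gamma\rho\,\kappa p.$$

*Case $s\ge H$.* Here $\bar J(s)=J(s)$, so $\sigma(s)=zPp\Pr[Q\in J(s)]-|J(s)|$. We check that $\sigma(s)\ge-\kappa p$ in each form.

- In form 1, $PF(p)\ge P-\ln\theta\ge1+\xi$. So $\sigma(s)\ge p[z(1+\xi)-1]=-\kappa p$.
- In form 2, $\sigma(s)=0$.
- In form 3, $\sigma(s)=p[z\ln(p/\lambda)-1+\lambda/p]$. The bracket is smallest at $\lambda/p=z$, where it equals $-\kappa$.

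Since $H\ge h$ and $p(s)$ is nonincreasing,
$$\int_0^\beta\sigma(s)\,ds\ge\kappa\,p(h)\Big[h\frac\gamma\rho-(\beta-h)\Big]=0.$$

*Part (a).* Let $\hat h_t\equiv h$ and $n=\lceil C/(\beta-h)\rceil$, and fix an integer $m\ge1$. Use blocks $m,\dots,0$ of $n$ epochs each, with slopes $p_j=\theta^{1-j/m}$.

On the prefix ending with block $j$, the offline solution can spend $h$ in every epoch, and a further $C/n\le\beta-h$ in each epoch of block $j$. So we may take
$$W_j=Cp_j+hn\sum_{i=j}^mp_i.$$
Lemma 9 with $E=C+(m+1)hn$ shows that any competitive ratio $\alpha$ satisfies
$$\alpha\ge1+\frac{m(1-\theta^{-1/m})}{1+(m+1)hn/C}.\tag{11}$$
Since $hn/C\le(\rho/\gamma)(1+\beta/C)$, the denominator is at most $(1+\beta/C)(1+\rho m)/\gamma$. Hence
$$\Big(1+\frac\beta C\Big)\alpha\ge1+\frac{\gamma\,m(1-\theta^{-1/m})}{1+\rho m}.$$

Choose $m=\lceil m^*\rceil$ with $m^*=(\ln\theta)/\xi$, and put $M=1+\rho m^*$. By (6), $M=(e^\xi-1)/\xi$. The function $m(1-\theta^{-1/m})$ increases in $m$, so it is at least $m^*(1-z)=Mz\ln\theta$. Also $1+\rho m\le M+\rho$. Using (9),
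$$\Big(1+\frac\beta C\Big)\alpha\ge1+z\ln\theta\,\frac{(1-\rho)M}{M+\rho}\ge1+z\ln\theta-\kappa-\frac\kappa M.$$
Finally, $1-\kappa=z+z\xi$ and $\kappa/M\le(1-z)/M=z\xi$. The right side is therefore at least $z(\ln\theta+1)$.

*Part (c).* Since $\rho<1$, (6) gives $\xi\le\ln P_0$, and hence $P_0\ge1+\xi+\ln\theta$. Moreover $\theta e^{-P_0}=1/(eP_0)$, and
$$(P_0+1)\Big(1-\frac1{eP_0}\Big)\ge P_0+1-\frac2e>P_0.$$
Part (b) now gives the bound $z(P_0+1)$. Comparing it with part (a) gives the asymptotic statement. □

### D. Proofs for Sec. IV-D

*Proof of Corollary 3.* We have $\ln(1/\gamma)/\rho\to1$. The integer $m$ in (5) therefore satisfies $m\rho\to\omega$ and $(\ln\theta)/m\to\tau/\omega=\omega/2$. Hence
$$\rho\,\Gamma(\theta)\to1-e^{-\omega}-\omega e^{-\omega}.$$
Theorems 1 and 2 give the two limits.

For $\tau=2$, the first limit is $(1-3e^{-2})/2>0.2969$. Since $e^{1.505}-2.505<2$, we have $\xi>1.505$, so the second is below $0.2221$. Their ratio exceeds $4/3$. □

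*Proof of Proposition 4.* Begin with $\lceil C/(\beta-h)\rceil$ epochs of slope $\theta$. Then repeat the $N$-epoch input from Appendix B many times.

Consider one repetition, and let $E_0$ be the initial charge plus all earlier arrivals. The offline solution can spend all of $E_0$ at slope $\theta$ before the repetition begins. The optimum at the end of block $j$ is then exactly $\theta E_0+W_j$. Indeed, the schedule of Appendix B attains this value. No schedule does better, because the old energy earns at most $\theta$ per unit and the new energy at most $p_j$.

In each repetition, CR-Pursuit($\pi$) thus spends $\pi^{-1}\sum_j(W_j-W_{j+1})/p_j$, while $hN$ arrives. If $\pi<\Gamma(\theta)-(\beta/C)\ln\theta$, then by (8) spending exceeds arrivals by a fixed positive amount each time. This eventually violates (2). □

*Proof of Corollary 5.* A constant harvest $h$ satisfies the weaker guarantee, so the lower bound persists.

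For the upper bound, compute online
$$d_0=0,\qquad d_t=(d_{t-1}+h-\hat h_t)^+,\qquad \tilde h_t=\hat h_t+d_t-d_{t-1}.$$
Then $\tilde h_t\ge h$. The number $d_t$ is the largest shortfall, relative to rate $h$, of a possibly empty interval ending at $t$. Hence $0\le d_t\le\Delta$, and $|\tilde h(I)-\hat h(I)|\le\Delta$ for every interval $I$.

Run Threshold-Spill on the arrivals $\tilde h_t$ with a full battery of capacity $C-\Delta$. Its schedule satisfies
$$v(I)\le C-\Delta+\tilde h(I)\le C+\hat h(I),$$
so it is feasible for the real system.

A real optimal schedule satisfies $v^*(I)\le C+\Delta+\tilde h(I)$. Scaled by $(C-\Delta)/(C+\Delta)$, it is feasible for the simulated system. By concavity it keeps at least that fraction of its value, which proves the claim. □
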